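\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\init}{\mathrm{init}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{assumption}{Assumption}
\renewcommand{\theassumption}{\Alph{assumption}}

\title{A Short Existence Proof for Extended Graphon\\
Mean-Field Games in Discrete Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
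\maketitle

\begin{abstract}
We give a short proof of the existence theorem of Amini, Cao, Dayan{\i}kl{\i},
Lauri\`ere, Shao and Sulem for finite-horizon graphon mean-field games with
finitely many states, a compact interval of actions, and interactions through
both states and actions. With the aggregate as the only unknown, the theorem
follows from a closed-graph argument, one inequality, and Schauder's theorem.
We assume that the coefficients are continuous, that the rows of the graphon
vary continuously in $L^1$, that the rewards are bounded, and that the one-step
Bellman problem has a unique maximizer. These conditions follow from the
original ones and involve no smallness or Lipschitz hypothesis. A variant of the
proof replaces all continuity in the player label by measurability, provided the
interaction function is bounded.
\end{abstract}

\section{Introduction}

\paragraph{Motivation.}
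A graphon mean-field game (GMFG) describes a large population on a dense
network, in which each player reacts to a weighted aggregate of her neighbors.
In applications such as trading with price impact, this aggregate depends on
the neighbors' actions as well as on their states. Amini, Cao,
Dayan{\i}kl{\i}, Lauri\`ere, Shao and Sulem~\cite{ACDLSS} introduced a
discrete-time model of this kind. Their main existence result,
\cite[Theorem~3.6]{ACDLSS}, solves the associated forward-backward system and
thereby produces an equilibrium in deterministic Markov policies.

Their proof looks for a fixed point in the pair formed by the value function
and the state distribution. Since actions depend on the current aggregate, this
pair determines the aggregate only through an implicit equation. That equation
is solved by an inner contraction, which calls for a smallness condition. The
outer fixed point then uses Lipschitz estimates for the maximizer, the value,
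the policy and the distribution, together with moduli of continuity in the
label that are propagated backward and forward in time.

These steps disappear if the unknown is the aggregate. Given the aggregate, a
backward recursion yields the policy and a forward recursion yields the
distribution, so no implicit equation arises. The new aggregate is an integral
against the graphon, and this integration alone provides compactness.

\paragraph{Literature review.}
For \emph{static} graphon games, Parise and Ozdaglar~\cite{PO} and Carmona,
Cooney, Graves and Lauri\`ere~\cite{CCGL} prove existence by combining
Schauder's theorem with the compactness of the graphon operator.
Otsuka~\cite{Otsuka} allows quasi-concave payoffs. In \emph{discrete time},
Cui and Koeppl~\cite{CK} and Zhou, Zhang, Chen and Di~\cite{ZZCD} obtain
equilibria in randomized policies when players interact through their states.
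In \emph{continuous time}, Wang and Xia~\cite{WX} apply Schauder's theorem to
the aggregate of the mean states, for kernels of small operator norm.

The closest precedents for our method are \cite{PO,CCGL,WX}, and the tools are
classical. The closed-graph argument is the single-valued case of Berge's
maximum theorem~\cite{Berge}, and Step~2 of the main proof is the usual
compactness estimate for a Urysohn integral operator~\cite{Kras}. Our
contribution is to show that these tools suffice for the theorem
of~\cite{ACDLSS}, of which we know no proof other than the original one.

\paragraph{Contributions and structure.}
First, we prove \cite[Theorem~3.6]{ACDLSS} in full, using none of the results
of that paper. The proof needs continuous data, bounded rewards and a unique
Bellman maximizer (Theorem~\ref{thm:main}). Second, we show that measurability
in the label is enough if the interaction function is bounded
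(Theorem~\ref{thm:meas}). We do not revisit the uniqueness and finite-player
results of~\cite{ACDLSS}.

Section~\ref{sec:model} recalls the model, and Section~\ref{sec:exist} proves
the existence theorem. Section~\ref{sec:ext}, which is not needed for that
proof, contains the measurable version and an example without a unique
maximizer in which no equilibrium exists. The lemmas are proved in
Appendix~\ref{app}.

\section{Graphon Mean-Field Games}\label{sec:model}

\subsection{Preliminaries}

Players are labeled by $I=[0,1]$, equipped with Lebesgue measure. A graphon is
a symmetric Borel function $G:I\times I\to[0,1]$. We write $\|\cdot\|_1$ for
the norm of $L^1(I)$ and $|\cdot|$ for the maximum norm in finite dimension.

We use Schauder's theorem in the following form \cite[Corollary~11.2]{GT}:
\emph{if $\cK$ is a nonempty closed convex subset of a Banach space and
$\Gamma:\cK\to\cK$ is continuous with relatively compact image, then $\Gamma$
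has a fixed point.}

\subsection{The model}

The model is that of~\cite{ACDLSS}. Fix a horizon $T\ge1$ and put
$\cT=\{0,\dots,T-1\}$. The state space $\cX$ is finite, and the action set
$\cA\subset\R$ is a nonempty compact interval. Player $u\in I$ has an initial
law $\mu^u_\init\in\cP(\cX)$, transition probabilities
$P^u_t(\cdot\mid x,a,z)\in\cP(\cX)$, running rewards $r^u_t(x,a,z)$, a terminal
reward $r^u_T(x)$, and an interaction function $\varphi^u_t(x,a)$. Here
$t\in\cT$, $x\in\cX$, $a\in\cA$, and $z\in\R$ is the value of her aggregate.
All these data are jointly Borel, and $\varphi$ is bounded in every result
below.

A policy is an element $\pi\in\cA^{\cT\times\cX}$. Against an aggregate path
$\mathbf z=(z_t)\in\R^\cT$, it earns player $u$ the reward
\[
J^u(\pi;\mathbf z)=\E\Big[\sum_{t\in\cT}r^u_t\big(X_t,\pi_t(X_t),z_t\big)
+r^u_T(X_T)\Big],
\]
where $X_0\sim\mu^u_\init$ and
$X_{t+1}\sim P^u_t(\cdot\mid X_t,\pi_t(X_t),z_t)$. A measurable policy profile
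$(\pi^u)_{u\in I}$ induces state distributions and an aggregate through
$\mu^u_0=\mu^u_\init$ and the recursion
\begin{align}
Z^u_t&=\int_I G(u,v)\sum_{x\in\cX}\varphi^u_t\big(x,\pi^v_t(x)\big)\,
\mu^v_t(x)\,dv,\label{eq:agg}\\
\mu^u_{t+1}(x)&=\sum_{x'\in\cX}\mu^u_t(x')\,
P^u_t\big(x\mid x',\pi^u_t(x'),Z^u_t\big).\label{eq:flow}
\end{align}

\begin{definition}
A pair $(\pi^u,Z^u)_{u\in I}$ is a \emph{graphon mean-field equilibrium}
(GMFE) if $Z$ is the aggregate induced by $\pi$ and, for a.e.\ $u$, the policy
$\pi^u$ maximizes $J^u(\,\cdot\,;Z^u)$.
\end{definition}

\subsection{The forward-backward system}

For $z\in\R$ and $W\in\R^\cX$, the Bellman objective is
\[
f^u_t(z,W,x,a)=r^u_t(x,a,z)+\sum_{x'\in\cX}P^u_t(x'\mid x,a,z)\,W(x').
\]
Given $(u,\mathbf z)\in I\times\R^\cT$, consider the following finite system in
the unknowns $(V,\pi,\mu)$, required for all $t\in\cT$, $x\in\cX$ and
$a\in\cA$:
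\begin{subequations}\label{eq:ind}
\begin{align}
V_t(x)&=f^u_t\big(z_t,V_{t+1},x,\pi_t(x)\big)\ \ge\ f^u_t(z_t,V_{t+1},x,a),
\label{eq:back}\\
\mu_{t+1}(x)&=\sum_{x'\in\cX}\mu_t(x')\,P^u_t\big(x\mid x',\pi_t(x'),z_t\big),
\label{eq:fwd}\\
V_T&=r^u_T,\qquad \mu_0=\mu^u_\init.\label{eq:bc}
\end{align}
\end{subequations}
A bounded Borel family $(V^u,\pi^u,\mu^u,Z^u)_{u\in I}$ \emph{solves the
forward-backward system} if, for every $u$, equation \eqref{eq:agg} holds and
$(V^u,\pi^u,\mu^u)$ solves \eqref{eq:ind} with $\mathbf z=Z^u$. Such a family
is an $L^2$ solution of system~(7) in~\cite{ACDLSS}, which imposes the same
conditions only for a.e.\ $u$, and the optimality of $\pi^u_t(x)$ only where
$\mu^u_t(x)>0$.

\begin{proposition}\label{prop:verif}
If $(V,\pi,\mu,Z)$ solves the forward-backward system, then $(\pi,Z)$ is a
GMFE.
\end{proposition}

\begin{proof}
The pair $(\mu,Z)$ starts from $\mu_\init$ and satisfies
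\eqref{eq:agg}--\eqref{eq:flow}, so $Z$ is induced by $\pi$. Let $X$ be the
state of player $u$ under any policy $\tilde\pi$ against $Z^u$. By
\eqref{eq:back},
\[
\E\big[r^u_t(X_t,\tilde\pi_t(X_t),Z^u_t)+V^u_{t+1}(X_{t+1})\big]
=\E\big[f^u_t(Z^u_t,V^u_{t+1},X_t,\tilde\pi_t(X_t))\big]\le\E\big[V^u_t(X_t)\big],
\]
with equality if $\tilde\pi=\pi^u$. Summing over $t$ gives
$J^u(\tilde\pi;Z^u)\le\E[V^u_0(X_0)]=J^u(\pi^u;Z^u)$.
\end{proof}

\section{Existence of graphon mean-field equilibria}\label{sec:exist}

\subsection{Assumptions and preliminary results}

\begin{assumption}[Graphon]\label{as:G}
The map $u\mapsto G(u,\cdot)$ is continuous from $I$ to $L^1(I)$.
\end{assumption}

\begin{assumption}[Continuity]\label{as:cont}
Each of $P$, $r$, $r_T$, $\varphi$ and $\mu_\init$ is jointly continuous in
those of the variables $(u,a,z)$ on which it depends.
\end{assumption}

\begin{assumption}[Unique maximizer]\label{as:max}
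The running and terminal rewards are bounded in absolute value by a constant
$C_r$. For all $t,u,x,z$ and all $W\in\R^\cX$ with $|W|\le TC_r$, the function
$a\mapsto f^u_t(z,W,x,a)$ has exactly one maximizer in $\cA$.
\end{assumption}

Theorem~3.6 of~\cite{ACDLSS} is stated under Assumptions~1--7 of that paper.
They include the following conditions, in which $L$ is a constant and
$\omega_0(h)\to0$ as $h\to0$.
\begin{enumerate}[label=(\alph*),itemsep=0pt]
\item The map $u\mapsto G(u,\cdot)$ is continuous into $L^2(I)$
(Assumption~1).
\item The data $\varphi,P,r,r_T,\mu_\init$ have modulus of continuity
$\omega_0$ in $u$, uniformly in the other variables (Assumptions~2 and~7).
\item The functions $P$ and $r$ are $L$-Lipschitz in $z$, and $\varphi$ is
$L$-Lipschitz in $a$ (Assumptions~4 and~5).
\item The functions $P$ and $r$ are twice differentiable in $a$, and there are
$C_r,C_P,\epsilon_r>0$ with $|r|,|r_T|\le C_r$, $|\partial^2_{aa}P|\le C_P$ and
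$\partial^2_{aa}r<-C_PC_r|\cX|T-\epsilon_r$ (Assumption~3(1)).
\end{enumerate}
We have no use for the remaining hypotheses, in particular the Lipschitz
condition on $\partial_af$ (Assumption~3(2)) and the smallness condition
(Assumption~6).

\begin{lemma}\label{lem:imply}
Conditions \textup{(a)--(d)} imply Assumptions~\ref{as:G}--\ref{as:max}.
\end{lemma}
\begin{proof}
See Section~\ref{pf:imply}.
\end{proof}

\begin{lemma}\label{lem:resp}
Under Assumptions~\ref{as:cont} and~\ref{as:max}, for each
$(u,\mathbf z)\in I\times\R^\cT$ the system \eqref{eq:ind} has exactly one
solution $(V^{u,\mathbf z},\pi^{u,\mathbf z},\mu^{u,\mathbf z})$. It is bounded
and continuous as a function of $(u,\mathbf z)$, and
$\mu^{u,\mathbf z}_t\in\cP(\cX)$ for all $t$.
\end{lemma}
\begin{proof}
See Section~\ref{pf:resp}.
\end{proof}

\subsection{Existence theorem}

\begin{theorem}\label{thm:main}
Under Assumptions~\ref{as:G}--\ref{as:max}, the forward-backward system has a
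solution $(V,\pi,\mu,Z)$ that is continuous in $u$, and $(\pi,Z)$ is a GMFE. In
particular, this holds under Assumptions~1--7 of~\cite{ACDLSS}.
\end{theorem}

\begin{proof}
\textbf{Step 1. The map on aggregates.}
Let $C_\varphi=\sup|\varphi|$, which is finite by continuity and compactness,
and let $D=[-C_\varphi,C_\varphi]^\cT$. The set $\cK=C(I;D)$ is nonempty,
closed and convex in $C(I;\R^\cT)$ with the supremum norm. For $t\in\cT$ and
$Z\in\cK$, define
\begin{equation}\label{eq:Gamma}
k_t(u,v,\mathbf z)=\sum_{x\in\cX}\varphi^u_t\big(x,\pi^{v,\mathbf z}_t(x)\big)\,
\mu^{v,\mathbf z}_t(x),
\qquad
\Gamma(Z)^u=\int_I G(u,v)\,k(u,v,Z^v)\,dv .
\end{equation}
Both $k=(k_t)_{t\in\cT}$ and $\Gamma(Z)$ take values in $D$. By
Lemma~\ref{lem:resp}, $k$ is continuous on the compact set $I\times I\times D$.
Let $\omega$ be its modulus of uniform continuity for the sum of the distances
in the three factors.

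\medskip\noindent
\textbf{Step 2. Continuity and compactness.}
Let $u,u'\in I$ and $Z,Z'\in\cK$. Add and subtract $G(u',v)\,k(u,v,Z^v)$ under
the integral. Since $|k|\le C_\varphi$ and $0\le G\le1$, we obtain
\begin{equation}\label{eq:key}
\big|\Gamma(Z)^u-\Gamma(Z')^{u'}\big|
\le C_\varphi\,\|G(u,\cdot)-G(u',\cdot)\|_1
+\omega\big(|u-u'|+\|Z-Z'\|_\infty\big).
\end{equation}
Take $Z=Z'$. By Assumption~\ref{as:G}, the family $\Gamma(\cK)$ is
equicontinuous. It therefore lies in $\cK$ and is relatively compact by the
Arzel\`a--Ascoli theorem. Now take $u=u'$. This gives
$\|\Gamma(Z)-\Gamma(Z')\|_\infty\le\omega(\|Z-Z'\|_\infty)$, so $\Gamma$ is
continuous.

\medskip\noindent
\textbf{Step 3. The fixed point.}
Schauder's theorem gives $Z\in\cK$ with $Z=\Gamma(Z)$. Set
\[
(V^u,\pi^u,\mu^u)=\big(V^{u,Z^u},\pi^{u,Z^u},\mu^{u,Z^u}\big).
\]
This triple is continuous in $u$ and solves \eqref{eq:ind} with
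$\mathbf z=Z^u$, while the identity $Z=\Gamma(Z)$ is exactly \eqref{eq:agg}.
The remaining assertions follow from Proposition~\ref{prop:verif} and
Lemma~\ref{lem:imply}.
\end{proof}

\section{The Role of the Assumptions}\label{sec:ext}

\subsection{Existence without continuity in the label}

Any graphon becomes regular when the labels are metrized by the $L^1$ distance
between its rows, the neighborhood distance of Lov\'asz and Szegedy~\cite{LS}.
This lets us drop Assumption~\ref{as:G} and weaken Assumption~\ref{as:cont} as
follows. Recall that all data are Borel.

\begin{assumption}[Continuity for a fixed label]\label{as:car}
The function $\varphi$ is bounded. For each $u$, the functions $P^u$ and $r^u$
are continuous in $(a,z)$, and $\varphi^u$ is continuous in $a$.
\end{assumption}

\begin{lemma}\label{lem:meas}
Under Assumptions~\ref{as:max} and~\ref{as:car}, Lemma~\ref{lem:resp} holds
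with joint continuity replaced by continuity in $\mathbf z$ for each $u$ and
Borel measurability in $(u,\mathbf z)$.
\end{lemma}
\begin{proof}
See Section~\ref{pf:meas}.
\end{proof}

\begin{theorem}\label{thm:meas}
Under Assumptions~\ref{as:max} and~\ref{as:car}, for any graphon $G$, the
forward-backward system has a solution, and hence a GMFE exists.
\end{theorem}

\begin{proof}
Define $D$, $k$ and $\Gamma$ as before, now on the closed convex set
$\cK=L^2(I;D)$. By Lemma~\ref{lem:meas}, $k$ is Borel and is continuous in
$\mathbf z$. Thus $\Gamma(Z)^u\in D$ is defined for every $u$, is Borel in $u$,
and does not depend on the representative of $Z$.

If $Z_n\to Z$ in $L^2$, every subsequence has a further subsequence that
converges to $Z$ a.e. Along it, dominated convergence gives
$\Gamma(Z_n)\to\Gamma(Z)$ at every $u$, and then in $L^2$. Hence $\Gamma$ is
continuous.

For compactness, the splitting used in \eqref{eq:key} gives, for all
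$Z\in\cK$,
\begin{equation}\label{eq:rho}
\big|\Gamma(Z)^u-\Gamma(Z)^{u'}\big|\le\rho(u,u')
:=C_\varphi\|G(u,\cdot)-G(u',\cdot)\|_1+\|\varphi^u-\varphi^{u'}\|_\infty .
\end{equation}
The space $L^1(I)\times C(\cT\times\cX\times\cA)$ is separable, so $I$ has a
countable subset $S$ that is dense for the pseudometric $\rho$. By diagonal
extraction, any sequence in $\Gamma(\cK)$ has a subsequence that converges at
each point of $S$. By \eqref{eq:rho} it converges at each point of $I$, and by
boundedness it converges in $L^2$.

Schauder's theorem now gives $Z$ with $Z=\Gamma(Z)$ a.e. For the representative
$\Gamma(Z)$ this identity holds at every $u$. Defining $(V,\pi,\mu)$ as in
Step~3 above yields a bounded Borel solution, and
Proposition~\ref{prop:verif} applies.
\end{proof}

\subsection{Nonexistence without a unique maximizer}

Games with a continuum of players may lack pure equilibria, as shown by Khan,
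Rath and Sun~\cite{KRS}. The following instance shows that the uniqueness
requirement in Assumption~\ref{as:max} cannot simply be deleted.

\begin{example}
Take $T=1$, a single state, $\cA=[-1,1]$, $G(u,v)=\min(u,v)$, $\varphi(a)=a$,
$r_0(a,z)=a^2-a\sin z$ and $r_T=0$. Assumptions~\ref{as:G} and~\ref{as:cont}
hold, and the rewards are bounded. Suppose that a GMFE has actions $a^u$ and
aggregate $Z^u\in[-1,1]$. The reward is strictly convex in $a$, so $|a^u|=1$
a.e. Comparing $a^u$ with $-a^u$ gives $a^uZ^u\le0$ a.e. Since
$\min(u,v)=\int_0^1\mathbf 1_{s\le u}\mathbf 1_{s\le v}\,ds$, we get
\[
0\ge\int_I a^uZ^u\,du=\int_0^1\Big(\int_s^1a^v\,dv\Big)^2ds .
\]
This forces $a^u=0$ a.e., a contradiction.
\end{example}

\appendix
\section{Proofs of the Lemmas}\label{app}

\subsection{Proof of Lemma~\ref{lem:imply}}\label{pf:imply}

Assumption~\ref{as:G} follows from (a), because the $L^2(I)$ norm dominates the
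$L^1(I)$ norm. The continuity of $\varphi$, $r_T$ and $\mu_\init$ follows from
(b) and (c). If $g$ is a component of $P$ or $r$, then
\[
|g^u(a,z)-g^{u_0}(a_0,z_0)|\le\omega_0(|u-u_0|)+L|z-z_0|
+|g^{u_0}(a,z_0)-g^{u_0}(a_0,z_0)|.
\]
The last term vanishes as $a\to a_0$, since $g$ is differentiable in $a$. This
gives Assumption~\ref{as:cont}. Finally, for $|W|\le TC_r$, condition (d) gives
\[
\partial^2_{aa}f^u_t(z,W,x,a)\le\partial^2_{aa}r^u_t(x,a,z)+|\cX|\,C_P\,TC_r<0 .
\]
A continuous strictly concave function on a compact interval has exactly one
maximizer, so Assumption~\ref{as:max} holds.\qed

\subsection{Proof of Lemma~\ref{lem:resp}}\label{pf:resp}

Start from $V_T=r^u_T$, so that $|V_T|\le C_r$. If $V_{t+1}$ is determined and
$|V_{t+1}|\le(T-t)C_r$, then by Assumption~\ref{as:max} condition
\eqref{eq:back} determines $\pi_t$ and $V_t$, and $|V_t|\le(T-t+1)C_r$. Once
$\pi$ is known, \eqref{eq:fwd} determines the probability vectors $\mu_t$. Thus
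\eqref{eq:ind} has exactly one solution, which lies in a compact set
independent of $(u,\mathbf z)$.

Let $(u_n,\mathbf z_n)\to(u,\mathbf z)$. The system \eqref{eq:ind} consists of
equalities and non-strict inequalities between continuous functions of
$(u,\mathbf z,V,\pi,\mu)$. Every limit point of the solutions at
$(u_n,\mathbf z_n)$ therefore solves it at $(u,\mathbf z)$. By uniqueness and
compactness, these solutions converge to the solution at $(u,\mathbf z)$.\qed

\subsection{Proof of Lemma~\ref{lem:meas}}\label{pf:meas}

The preceding proof with $u_n=u$ gives everything except measurability, which
we prove by backward induction. The function $V_T=r_T$ is Borel. If $V_{t+1}$
is Borel in $(u,\mathbf z)$, then for fixed $x$ the function
$Q(a)=f^u_t(z_t,V^{u,\mathbf z}_{t+1},x,a)$ is Borel in $(u,\mathbf z)$ and
continuous in $a$. For $c\in\cA$, the quantity
$M_c=\max\{Q(a):a\in\cA,\ a\le c\}$ equals a supremum over a fixed countable
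set, so it is Borel. Hence $V_t(x)=M_{\max\cA}$ is Borel. So is $\pi_t(x)$,
because uniqueness of the maximizer gives $\{\pi_t(x)\le c\}=\{M_c=V_t(x)\}$.
The measurability of $\mu$ then follows from \eqref{eq:fwd}.\qed

\end{document}
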